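# A short convergence proof for the regularized variance-reduced modified extragradient method in stochastic hierarchical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Shanbhag and Staudigl proposed a regularized, smoothed and variance-reduced method for stochastic hierarchical games. Their main results are almost sure convergence to the least-norm equilibrium and an $\mathcal O(1/T)$ bound on the expected gap, which persists when the followers' problems are solved inexactly. We derive all three statements from one energy inequality. The proof uses no Tikhonov path, no auxiliary projected sequences and no separate analysis of the inexact method. It also weakens the conditions on the parameters. An example shows that the convexity hypothesis must hold on a neighbourhood of the feasible set, as the original proof tacitly assumes.

## 1 Introduction

We study a game among $N$ leaders, each of whom anticipates the reaction of a private follower. Given the rivals' decisions $x_{-i}$, leader $i$ faces the problem

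$$
\min_{x_i\in\mathcal X_i}\ f_i(x_i,x_{-i})+h_i(x_i),\qquad h_i(x_i)\triangleq g_i(x_i,y_i(x_i)).\tag{P}
$$

Here $f_i$ is an expectation, and $y_i(x_i)$ is the unique solution of the follower's strongly monotone variational inequality. A leader can sample partial gradients of $f_i$ and can evaluate $h_i$, possibly with error.

Cui, Shanbhag and Staudigl [3] introduced the double-loop method VRHGS for (P). Their main results are almost sure convergence of its last iterate (Theorem 4.4 there), a rate for the expected gap (Theorem 4.5), and the same rate with inexact followers (Theorem 4.7). This paper gives a short common proof.

### 1.1 Contributions and related work

**The analysis of VRHGS.** The only earlier proof we know is that of [3]. It combines a long energy estimate, a study of the solutions of the regularized problems, two auxiliary projected sequences, and a second pass through the estimates for the inexact method. We replace these by Lemma 4.2, which comes from a single projection inequality. Summing it with equal weights gives both rates. Summing it with product weights gives convergence of the last iterate.

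The argument also avoids four unjustified steps in [3]:

- treating the mini-batch error as centred against iterates that depend on it;
- passing from mean-square to almost sure convergence;
- bounding distances to possibly infeasible iterates by the diameter of the feasible set;
- using second moments of the follower's error when only first moments are assumed.

**Iterative regularization.** The usual analysis tracks the Tikhonov path, that is, the solutions of the regularized problems; see [3, 6, 8] and, recently, [11]. In [3, 11] this requires $|\eta_t-\eta_{t-1}|=o(\gamma_t\eta_t^2)$, where $\gamma_t$ is the step size and $\eta_t$ the regularization parameter.

We compare the iterates directly with the least-norm solution. This idea, and the form of our condition on $\eta_t$, come from the work of Wittmann [13] and Xu [14] on Halpern's iteration and of Cominetti, Peypouquet and Sorin [2] on continuous-time dynamics. A stochastic continuous-time result appears in [5]. The arguments in [2, 13, 14] first show that cluster points of the trajectory are solutions. Our observation is that this is needed only for one weighted *average* of the trajectory, for which a gap estimate suffices. Gap estimates at weighted averages are familiar in iterative regularization [1, 7], but we have not seen them used in this way for the last iterate.

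**Energy functions and noise.** Our energy is twice the Euclidean Fenchel coupling used in [9]. It is globally Lipschitz, so infeasibility and inexactness both enter as errors controlled by first moments. The auxiliary sequences of [3], which go back to [10], are replaced by a standard use of the Cauchy–Schwarz inequality.

## 2 Preliminaries

Let $\mathcal X\triangleq\prod_i\mathcal X_i$ with $\mathcal X_i\subset\mathbb R^{n_i}$. Write $\Pi$ for the projection onto $\mathcal X$ and $\mathbb B$ for the unit ball. Put $V\triangleq(\nabla_{x_i}f_i)_i$ and $h(x)\triangleq\sum_ih_i(x_i)$.

The method queries its oracles at outer iterates $x^t$ that may leave $\mathcal X$. Let $\mathcal U=\prod_i\mathcal U_i\supseteq\mathcal X$ be a set containing these points, for instance the whole space. Fix a largest smoothing radius $\bar\delta>0$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex, with diameter at most $C$. Each $f_i(\cdot,x_{-i})$ is convex and differentiable, and $V$ is continuous and monotone on $\mathcal X$.

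**Assumption 2.** The function $h_i$ is $L_{h_i}$-Lipschitz on $\mathcal U_i+\bar\delta\mathbb B$. For $x_i$ in this set, $g_i(x_i,\cdot)$ is $L_{2,i}$-Lipschitz.

**Assumption 3.** The function $h_i$ is convex on $\mathcal X_i+\bar\delta\mathbb B$.

**Assumption 4.** For $x\in\mathcal X$, the oracle $\hat V(x,\xi)$ has mean $V(x)$ and variance at most $M_V^2$. The map $\hat V(\cdot,\xi)$ is $\mathcal L(\xi)$-Lipschitz on $\mathcal U$, with $\mathbb E\mathcal L(\xi)<\infty$. Here $\xi$ collects the samples of all players.

*Remark 2.1.* These are the hypotheses of [3], including the variance bound imposed in its Section 4.1, with two domains made explicit.

1. The Lipschitz bounds are stated in [3] on or near $\mathcal X$, but are applied at $x^t$. We state them where they are applied. Data given only on the smaller sets can be extended by composing with projections, and then $\mathcal U$ may be the whole space.
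2. Convexity of $h_i$ is stated in [3] only on $\mathcal X_i$, but the proof uses convexity of its smoothed version. Assumption 3 supplies this, and we use the neighbourhood for nothing else. Section 5 shows that the theorems are false under convexity on $\mathcal X_i$ alone.

We set

$$
D\triangleq\operatorname{diam}\mathcal X\le\sqrt N\,C,\qquad L_h\triangleq\sum_iL_{h_i},\qquad\sigma^2\triangleq2M_V^2+2\sum_in_i^2L_{h_i}^2,
$$

and define the gap function $\Gamma$ by

$$
\psi(x,u)\triangleq\langle V(u),x-u\rangle+h(x)-h(u),\qquad\Gamma(x)\triangleq\sup_{u\in\mathcal X}\psi(x,u).
$$

The mixed variational inequality $\mathrm{MVI}(V,h)$ has the solution set

$$
\mathcal S\triangleq\{x\in\mathcal X:\ \psi(u,x)\ge0\ \text{ for all }u\in\mathcal X\}.
$$

Taking $u=(u_i,x_{-i})$ and using convexity of $f_i(\cdot,x_{-i})$ shows that each $x\in\mathcal S$ is a Nash equilibrium of (P). The pair $(x,y(x))$ is then called a hierarchical equilibrium.

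## 3 The variance-reduced forward-backward-forward algorithm

A sample is a pair $\omega=(\xi,W)$, where each $W_i$ is uniform on the unit sphere of $\mathbb R^{n_i}$. Every sample is independent of all that precedes it. Define

$$
H^\delta_x(W)\triangleq\Big(\frac{n_i}{\delta}\big(h_i(x_i+\delta W_i)-h_i(x_i)\big)W_i\Big)_{i=1}^N,\qquad
G_t(x,\omega)\triangleq\hat V(x,\xi)+\eta_tx+H_x^{\delta_t}(W).
$$

**Algorithm (VRHGS [3]).** Fix $x^0\in\mathcal U$, integers $K,b_t\ge1$, and deterministic parameters $\gamma_t,\eta_t>0$ and $\delta_t\in(0,\bar\delta]$. Epoch $t=0,1,\dots$ proceeds as follows.

1. Let $a_t$ be the average of $G_t(x^t,\omega)$ over $b_t$ fresh samples, and set $z_{t,0}=x^t$.
2. For $k=0,\dots,K-1$, draw a fresh sample $\omega_{t,k}$ and set
$$
\begin{aligned}
w_{t,k}&=\Pi(z_{t,k}-\gamma_ta_t),\\
d_{t,k}&=G_t(w_{t,k},\omega_{t,k})-G_t(x^t,\omega_{t,k}),\\
z_{t,k+1}&=w_{t,k}-\gamma_td_{t,k}.
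\end{aligned}
$$
3. Set $x^{t+1}=z_{t,K}$.

The point $w_{t,k}$ is denoted by $z^{(t)}_{k+1/2}$ in [3]. We write $\bar w_t\triangleq\frac1K\sum_kw_{t,k}\in\mathcal X$.

In the *inexact* method, each response $y_i(x_i)$ needed to evaluate $G_t$ is replaced by a random approximation $\tilde y_i$ with

$$
\mathbb E\big[\|\tilde y_i-y_i(x_i)\|\ \big|\ x_i\big]\le\varepsilon_t,\qquad\text{where }0\le\varepsilon_t\le\delta_t.
$$

We treat both methods together. The exact one is the case $\varepsilon_t=0$.

## 4 Main Results

Assumptions 1–4 are in force from now on, except in Section 5. In both theorems below, $\sup_t\eta_t$ and $\sum_t\gamma_t^2$ are finite. The letter $c$ denotes constants that depend only on upper bounds for these two quantities, on $x^0$, and on the problem data. Proofs are deferred to Section 6.

### 4.1 Error structure

For the analysis only, introduce the reference oracle

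$$
G_t^\circ(x,\omega)\triangleq\hat V(\Pi x,\xi)+\eta_t\Pi x+H_x^{\delta_t}(W),\qquad F_t(x)\triangleq\mathbb E_\omega G_t^\circ(x,\omega),
$$

in which the followers respond exactly. Let $a_t^\circ$ and $d_{t,k}^\circ$ be formed like $a_t$ and $d_{t,k}$, at the same points and with the same samples, but using $G^\circ_t$. Put

$$
\begin{gathered}
\beta_t\triangleq a_t^\circ-F_t(x^t),\qquad Y_{t,k}\triangleq d^\circ_{t,k}-F_t(w_{t,k})+F_t(x^t),\\
e_{t,k}\triangleq\|a_t-a_t^\circ\|+\|d_{t,k}-d_{t,k}^\circ\|.
\end{gathered}
$$

Let $\mathcal F_t$ be the history before epoch $t$, and $\mathcal A_{t,k}$ the history before $\omega_{t,k}$ is drawn. Then $w_{t,k}$ is $\mathcal A_{t,k}$-measurable. Set $\gamma_{-1}=1$ and $\eta_{-1}=\eta_0$.

**Lemma 4.1.** *For all $t$ and $k$:*

- *(a) $\mathbb E\|a_t^\circ\|^2+\mathbb E\|d_{t,k}^\circ\|^2\le c$;*
- *(b) $\mathbb E[\beta_t\mid\mathcal F_t]=0$ and $\mathbb E[Y_{t,k}\mid\mathcal A_{t,k}]=0$, with $\mathbb E\|\beta_t\|^2\le\sigma^2/b_t$ and $\mathbb E\|Y_{t,k}\|^2\le4\sigma^2$;*
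- *(c) $\mathbb Ee_{t,k}\le c(\gamma_{t-1}+\varepsilon_t/\delta_t)$.*

### 4.2 Convergence of the last iterate

For $u\in\mathcal X$ define the energy

$$
\Phi_u(z)\triangleq\|z-u\|^2-\operatorname{dist}(z,\mathcal X)^2=\max_{v\in\mathcal X}\big(\|z-u\|^2-\|z-v\|^2\big).
$$

It satisfies $0\le\Phi_u(z)\le\|z-u\|^2$, with equality on the right when $z\in\mathcal X$. It is $2D$-Lipschitz, being a maximum of affine functions with gradients $2(v-u)$.

**Lemma 4.2 (Energy inequality).** *For all $t$ and all $u\in\mathcal X$,*

$$
\Phi_u(x^{t+1})-\Phi_u(x^t)+2K\gamma_t\big[\psi(\bar w_t,u)+\eta_t\langle\bar w_t,\bar w_t-u\rangle-2L_h\delta_t\big]\le R_t(u),\tag{4.1}
$$

*where*

$$
R_t(u)\triangleq r_t+2\gamma_t\sum_k\langle\beta_t+Y_{t,k},u-w_{t,k}\rangle .
$$

*The term $r_t\ge0$ does not depend on $u$, and $\mathbb Er_t\le cK\gamma_t(\gamma_t+\gamma_{t-1}+\varepsilon_t/\delta_t)$.*

**Theorem 4.3.** *Let $K$ and the batch sizes $b_t$ be arbitrary. Suppose that*

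- *(a) $\sum_t\gamma_t^2<\infty$, $\sum_t\gamma_t\eta_t=\infty$, $\eta_t\to0$ and $\delta_t/\eta_t\to0$;*
- *(b) either $|\eta_t-\eta_{t-1}|=o(\gamma_t\eta_t)$ or $\sum_t|\eta_t-\eta_{t-1}|<\infty$;*
- *(c) $\sum_t\gamma_t\varepsilon_t/\delta_t<\infty$.*

*Then $x^t$ converges almost surely to the unique least-norm element $x^*$ of $\mathcal S$. If $y(\cdot)$ is continuous, as it is taken to be in [3], then $(x^t,y(x^t))$ converges almost surely to the hierarchical equilibrium $(x^*,y(x^*))$.*

*Remark 4.1.* This contains [3, Theorem 4.4]. That theorem has $\varepsilon_t=0$, and its hypotheses include (a) and

$$
\Big(\frac{\eta_t-\eta_{t-1}}{\eta_t}\Big)^2\,\frac{1+1/(\gamma_t\eta_t)}{\gamma_t\eta_t}\to0 .
$$

The last condition gives $|\eta_t-\eta_{t-1}|=o(\gamma_t\eta_t^2)$, hence (b). The remaining parameter conditions of that theorem are not needed. Moreover, (b) holds for every nonincreasing sequence $\eta_t$.

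### 4.3 Finite-time complexity with exact and inexact followers

**Theorem 4.4.** *Run $T$ epochs with $\gamma_t=\eta_t=\delta_t=1/T$, $K=T$, $b_t\ge T^2$ and $0\le\varepsilon_t\le1/T^2$. Then $\bar z^T\triangleq\frac1T\sum_{t<T}\bar w_t$ satisfies*

$$
\mathbb E\,\Gamma(\bar z^T)\le\frac{3D\sigma+c}{T},
$$

*with $c$ independent of $T$.*

The cases $\varepsilon_t=0$ and $\varepsilon_t=1/T^2$ are [3, Theorems 4.5 and 4.7]. The bound written there as $\mathcal O(C\sigma/T)$ likewise contains an additive data-dependent multiple of $1/T$.

## 5 A game that needs convexity beyond the feasible set

This example justifies the form of Assumption 3 and is not used in the proofs.

Take $N=1$, $\mathcal X=[0,1]$, $f=0$ and $\hat V=0$. Let the follower solve $y-x=0$ on $\mathbb R$, and let $g(x,y)=\min\{3y,-y\}$. Then $h(x)=\min\{3x,-x\}$ is Lipschitz on $\mathbb R$ and linear on $\mathcal X$, so the assumptions as printed in [3] hold. We have $\mathcal S=\{1\}$ and $\Gamma(0)=1$.

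Start the exact method at $x^0=0$. For every $\delta$, the estimator $H_0^\delta(W)$ equals $-1$ or $3$ with equal probability. By Chebyshev's inequality, the mean of $b_t$ copies is negative with probability at most $4/b_t$. If $x^t=0$ and $a_t\ge0$, every iterate of epoch $t$ equals $0$.

With $b_t=16(t+1)^2$, the method therefore stays at $0$ forever with probability at least $1-\pi^2/24>1/2$. With the parameters of Theorem 4.4, the same argument gives $\mathbb E\,\Gamma(\bar z^T)\ge1-4/T$.

## 6 Proof of the Main Theorems

### 6.1 Analysis of one epoch

**Proof of Lemma 4.1.** For $x\in\mathcal U$ we have $\|H_x^\delta(W)\|^2\le\sum_in_i^2L_{h_i}^2$. Hence $G_t^\circ(x,\cdot)$ has variance at most $\sigma^2$, and $\|F_t(x)\|\le c$. Since the samples are fresh, (a) and (b) follow.

An evaluation of $G_t$ at $x$ differs from that of $G_t^\circ$ by at most $(\mathcal L(\xi)+\eta_t)\operatorname{dist}(x,\mathcal X)$, plus a follower error whose expected norm is at most $2\sum_in_iL_{2,i}\varepsilon_t/\delta_t$. Put $\rho_t\triangleq\mathbb E\operatorname{dist}(x^t,\mathcal X)$. All $w_{t,k}$ lie in $\mathcal X$ and $\varepsilon_t\le\delta_t$, so

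$$
\mathbb Ee_{t,k}\le c(\rho_t+\varepsilon_t/\delta_t),\qquad\rho_{t+1}\le\gamma_t\,\mathbb E\|d_{t,K-1}\|\le c\gamma_t(1+\rho_t).
$$

Since $\sum_t\gamma_t^2$ is bounded, all but a bounded number of indices satisfy $c\gamma_t\le1/2$, and for these $\rho_{t+1}\le\max\{1,\rho_t\}$. Thus $\rho_t$ is bounded by a constant. The second inequality now gives $\rho_t\le c\gamma_{t-1}$, and the first gives (c). ∎

**Proof of Lemma 4.2.** Fix $t$ and $k$, drop these indices, and write $z^+=z_{t,k+1}$. Choose $v=w$ in the definition of $\Phi_u$. The projection inequality $\langle z-\gamma a-w,u-w\rangle\le0$ yields

$$
\Phi_u(z)\ge\|w-u\|^2+2\langle z-w,w-u\rangle\ge\|w-u\|^2+2\gamma\langle a,w-u\rangle .
$$

The Lipschitz property of $\Phi_u$ yields

$$
\Phi_u(z^+)\le\|w-\gamma d^\circ-u\|^2+2D\gamma\|d-d^\circ\| .
$$

Subtracting and using $\|w-u\|\le D$, we obtain

$$
\Phi_u(z^+)-\Phi_u(z)+2\gamma\langle a^\circ+d^\circ,w-u\rangle\le\gamma^2\|d^\circ\|^2+2D\gamma e.\tag{6.1}
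$$

By definition, $a^\circ+d^\circ=F_t(w)+\beta+Y$. Monotonicity of $V$ and Lemma A.3 give

$$
\langle F_t(w),w-u\rangle\ge\psi(w,u)+\eta\langle w,w-u\rangle-2L_h\delta,
$$

and the right side is convex in $w$. Insert this into (6.1), sum over $k$ and apply Jensen's inequality. The result is (4.1) with

$$
r_t=\sum_k\big(\gamma_t^2\|d_{t,k}^\circ\|^2+2D\gamma_te_{t,k}\big).
$$

Lemma 4.1(a) and (c) give the bound on $\mathbb Er_t$. ∎

### 6.2 Proof of Theorem 4.3

**Step 1: the noise is summable.** By Lemmas 4.1 and 4.2, the series of $r_t$, of $\gamma_te_{t,k}$, and of the squared norms of $\gamma_ta_t^\circ$, $\gamma_td_{t,k}^\circ$ and $\gamma_t(\beta_t+Y_{t,k})$ have finite expectation. They therefore converge almost surely. In particular,

$$
s_t\triangleq\gamma_t\sum_k\big(\|a_t\|+\|d_{t,k}\|\big)
$$

is almost surely square summable.

Since $\Pi$ is nonexpansive,

$$
\|w_{t,k}-\Pi z_{t,k}\|\le\gamma_t\|a_t\|,\qquad\|\Pi z_{t,k+1}-w_{t,k}\|\le\|z_{t,k+1}-w_{t,k}\|=\gamma_t\|d_{t,k}\|.
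$$

So $x^{t+1}$ and all $w_{t,k}$ lie within $s_t$ of $\Pi x^t$. By Cauchy–Schwarz, $R_t(u)$ differs by an absolutely summable sequence from

$$
2\gamma_t\sum_k\langle\beta_t+Y_{t,k},u-\Pi x^t\rangle .
$$

These terms are martingale differences for $(\mathcal F_t)$, with second moments $\mathcal O(\gamma_t^2)$. By Fact A.1(i), almost surely

$$
\sum_tR_t(u)\ \text{ and }\ \sum_t\eta_tR_t(u)\ \text{ converge},\qquad\|x^{t+1}-\bar w_t\|\to0.\tag{6.2}
$$

As $R_t$ is affine in $u$, one null set serves for all $u\in\mathcal X$. Fix an outcome outside it. The rest of the proof is deterministic.

For $u\in\mathcal X$ write $E_t=\Phi_u(x^t)$. By (6.2) and the properties of $\Phi_u$,

$$
E_{t+1}=\|\bar w_t-u\|^2+o(1).\tag{6.3}
$$

In particular, $E_t$ is bounded.

**Step 2: a weighted average approaches $\mathcal S$.** Put

$$
\alpha_t\triangleq2K\gamma_t\eta_t,\qquad P_t\triangleq\prod_{s<t}(1+\alpha_s),\qquad A_T[q_t]\triangleq\frac1{P_T}\sum_{t<T}P_tq_t .
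$$

Then $P_t\uparrow\infty$ and $P_t\alpha_t=P_{t+1}-P_t$, so $A_T[\alpha_t]\to1$. By the lemmas of Cesàro and Kronecker (Fact A.1(ii), (iii)),

$$
A_T[q_t]\to0\quad\text{whenever }q_t=o(\alpha_t)\text{ or }\textstyle\sum_tq_t\text{ converges}.\tag{6.4}
$$

Consider the averages $v_T\triangleq A_T[\alpha_t\bar w_t]/A_T[\alpha_t]\in\mathcal X$. Multiplying (4.1) by $\eta_t$ gives

$$
\alpha_t\psi(\bar w_t,u)\le(\eta_{t-1}E_t-\eta_tE_{t+1})+(\eta_t-\eta_{t-1})E_t+\eta_tR_t(u)+o(\alpha_t).
$$

Every term on the right is covered by (6.4). The first telescopes, with $\eta_tE_{t+1}\to0$. The second is handled by hypothesis (b), and the third by (6.2). Applying $A_T$ and Jensen's inequality, we find

$$
\limsup_{T\to\infty}\psi(v_T,u)\le0\qquad\text{for every }u\in\mathcal X.
$$

By Lemma A.2, every cluster point of $(v_T)$ lies in $\mathcal S$. The closed convex set $\mathcal S$ is thus nonempty. Its least-norm element $x^*$ satisfies $\langle x^*,x^*-v\rangle\le0$ for all $v\in\mathcal S$. Since $\mathcal X$ is compact,

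$$
\limsup_{T\to\infty}\,\langle x^*,x^*-v_T\rangle\le0.\tag{6.5}
$$

**Step 3: the same average controls the last iterate.** Take $u=x^*$. Then $\psi(\bar w_t,x^*)\ge0$, and (6.3) gives

$$
\langle\bar w_t,\bar w_t-x^*\rangle=E_{t+1}-\langle x^*,x^*-\bar w_t\rangle+o(1).
$$

Since $\delta_t=o(\eta_t)$, inequality (4.1) implies

$$
(1+\alpha_t)E_{t+1}-E_t\le\alpha_t\langle x^*,x^*-\bar w_t\rangle+R_t(x^*)+o(\alpha_t).
$$

Apply $A_T$. The left side telescopes to $E_T-E_0/P_T$, so (6.2) and (6.4) yield

$$
0\le E_T\le\langle x^*,x^*-v_T\rangle+o(1).
$$

By (6.5), $E_T\to0$. Now (6.3) gives $\bar w_t\to x^*$, and (6.2) gives $x^t\to x^*$. The statement about $y(x^t)$ follows by continuity. ∎

### 6.3 Proof of Theorem 4.4

Here $K\gamma_t=1$, $\eta_t\le1$ and $\sum_{t<T}\gamma_t^2\le1$. Hence $c$ does not depend on $T$, and $\sum_{t<T}\mathbb Er_t\le c$.

Sum (4.1) over $t<T$. The energies telescope, and the terms containing $\eta_t$ and $\delta_t$ contribute at most a constant. By Jensen's inequality,

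$$
T\psi(\bar z^T,u)\le c+\frac12\sum_tr_t+\frac1T\sum_{t,k}\langle\beta_t+Y_{t,k},u-w_{t,k}\rangle.\tag{6.6}
$$

Fix a deterministic point $p\in\mathcal X$. For every $u\in\mathcal X$, the double sum is at most

$$
DT\sum_t\|\beta_t\|+\sum_{t,k}\langle Y_{t,k},p-w_{t,k}\rangle+D\,\Big\|\sum_{t,k}Y_{t,k}\Big\| ,
$$

which does not depend on $u$. By Lemma 4.1(b), the first term has mean at most $D\sigma T$ and the second has mean zero. The third has mean at most $2D\sigma T$, because the $T^2$ martingale differences $Y_{t,k}$ are orthogonal in $L^2$.

Taking the supremum over $u$ in (6.6), and then expectations, gives $T\,\mathbb E\,\Gamma(\bar z^T)\le c+3D\sigma$. ∎

## 7 Conclusion

The convergence theorem and both rate statements for VRHGS follow from inequality (4.1). The weights that solve the recursion for the distance to $x^*$ also define an average whose gap vanishes, which makes the Tikhonov path unnecessary. As by-products, the condition on the variation of $\eta_t$ is automatic for nonincreasing sequences, and almost sure convergence extends to inexact followers.

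## Appendix A. Auxiliary Facts

### A.1 Generalities

**Fact A.1** ([12, Chapter 12]).

- *(i) A series of martingale differences with summable second moments converges almost surely.*
- *(ii) If $0<P_t\uparrow\infty$ and $\theta_t\to0$, then $P_T^{-1}\sum_{t<T}(P_{t+1}-P_t)\theta_t\to0$.*
- *(iii) If $0<P_t\uparrow\infty$ and $\sum_tq_t$ converges, then $P_T^{-1}\sum_{t<T}P_tq_t\to0$.*

### A.2 Variational inequalities

**Lemma A.2** (Minty). *We have $\mathcal S=\{x\in\mathcal X:\psi(x,u)\le0\text{ for all }u\in\mathcal X\}$. In particular, $\mathcal S$ is closed and convex.*

*Proof.* Monotonicity gives $\psi(x,u)\le-\psi(u,x)$, which proves the inclusion "$\subseteq$". Conversely, suppose $\psi(x,\cdot)\le0$ on $\mathcal X$. Let $u=x+s(v-x)$ with $v\in\mathcal X$ and $s\in(0,1]$. Convexity of $h$ gives

$$
0\le-\psi(x,u)/s\le\langle V(u),v-x\rangle+h(v)-h(x).
$$

Letting $s\downarrow0$ yields $\psi(v,x)\ge0$. The last claim holds because each $\psi(\cdot,u)$ is continuous and convex. ∎

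### A.3 Smoothing

**Lemma A.3.** *For $w,u\in\mathcal X$ and $0<\delta\le\bar\delta$,*

$$
\langle\mathbb EH_w^\delta(W),w-u\rangle\ge h(w)-h(u)-2L_h\delta .
$$

*Proof.* Extend $h_i$ from $\mathcal X_i+\bar\delta\mathbb B$ to a Lipschitz function on $\mathbb R^{n_i}$, and let $h_i^\delta(x_i)$ be its average over $x_i+\delta\mathbb B$. The divergence theorem gives the classical identity (see [4])

$$
\nabla h_i^\delta(x_i)=\frac{n_i}\delta\,\mathbb E\big[h_i(x_i+\delta W_i)W_i\big].
$$

Since $\mathbb EW_i=0$, we get $\mathbb EH_w^\delta(W)=\nabla h^\delta(w)$, where $h^\delta=\sum_ih_i^\delta$. On $\mathcal X$, the function $h^\delta$ is convex by Assumption 3 and is within $L_h\delta$ of $h$ by Assumption 2. The gradient inequality for $h^\delta$ proves the claim. ∎

## References

[1] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

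[2] R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations* 245 (2008), 3753–3763.

[3] S. Cui, U. V. Shanbhag and M. Staudigl. A regularized variance-reduced modified extragradient method for stochastic hierarchical games. arXiv:2302.06497. We refer to the version of January 2024.

[4] A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *Proc. SODA* (2005), 385–394.

[5] J. G. Garrido, P. Pérez-Aros and M. Staudigl. Stochastic differential inclusions driven by maximal monotone operators with empty interiors. arXiv:2602.23145.

[6] A. Iusem, A. Jofré and P. Thompson. Incremental constraint projection methods for monotone stochastic variational inequalities. arXiv:1703.00272.

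[7] H. D. Kaushik and F. Yousefian. A method with convergence rates for optimization problems with variational inequality constraints. *SIAM J. Optim.* 31 (2021), 2171–2198.

[8] J. Koshal, A. Nedić and U. V. Shanbhag. Regularized iterative stochastic approximation methods for stochastic variational inequality problems. *IEEE Trans. Automat. Control* 58 (2013), 594–609.

[9] P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Math. Program.* 173 (2019), 465–507.

[10] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19 (2009), 1574–1609.

[11] T. Tatarenko and L. W. Hacker. Tikhonov regularization for monotone v-GNE problems with non-linear constraints. arXiv:2611.36188.

[12] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.

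[13] R. Wittmann. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* 58 (1992), 486–491.

[14] H.-K. Xu. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* 66 (2002), 240–256.
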